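\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Des}{Des}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}
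\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}

\title{Bound Entangled Kernels -- Symmetric, yet Almost Maximally Non-separable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of separable operator-valued kernels takes symmetric values, so its kernel matrix has a positive partial transpose (PPT). We ask how far from separable a kernel with symmetric values can be. Any kernel with $p$ outputs is dominated by a sum of separable kernels whose trace is $p$ times larger, obtained by treating the outputs independently. We construct kernels with symmetric values for which every dominating sum of separable kernels has a trace $\Omega(p/\log^2p)$ times larger. The normalized kernel matrices are PPT states on $\CC^p\otimes\CC^N$ with robustness $\Omega(p/\log^2p)$ and relative entropy of entanglement $\log p-O(\log\log p)$. Both values are close to the maxima over all states, whereas the robustness previously known for PPT states was of order $\sqrt p$. A factor $p^{1-\varepsilon}$ is reached with polynomially many inputs, and a factor $p^{1-o(1)}$ by kernels that pass any fixed level of the symmetric extension hierarchy on the outputs. We derive consequences for Rademacher complexity, kernel alignment and ridge regression.
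\end{abstract}

\section{Introduction}

Operator-valued kernels are a standard tool for learning functions with several outputs. Most of those used in practice are sums of separable kernels, $\sum_lk_l(x,z)\mathbf T_l$, a family known in geostatistics as the linear model of coregionalization (\'Alvarez et al., 2012). Since the scalar kernels $k_l$, the output matrices $\mathbf T_l$ and the number of terms are all free, this family is very flexible, and it is not obvious what lies outside its reach.

Huusari and Kadri (2021) approached this question through quantum information. They introduced entangled kernels, learned them by kernel alignment, and bounded the Rademacher complexity of the resulting predictors in terms of the trace of the kernel. Their framework has since been proposed as a basis for quantum kernel machines (Kadri et al., 2025). To show that a given kernel is not separable they use two tests: the matrix $K(x,z)$ is not symmetric, or the kernel matrix does not have a positive partial transpose (PPT).

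This suggests a simple picture, in which the benefit of leaving the separable family comes essentially from asymmetry between the outputs. The picture is exact for two outputs and for translation invariant kernels (Section~\ref{sec:cost}). It also agrees with the common view that PPT states are only weakly entangled. If it held in general, even approximately, sums of separable kernels would be adequate whenever cross-covariances are symmetric.

We show that it fails by nearly the largest possible margin. The setting is the one natural to kernel methods, where the number $p$ of outputs is given and the feature dimension is unrestricted. We measure non-separability by the \emph{separability cost} $\Lambda(K)$, the least factor by which the trace must grow when $K$ is replaced by a sum of separable kernels whose unit ball contains that of $K$. It never exceeds $p$. The paper makes the following contributions.
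\begin{itemize}
\item We introduce \emph{partially commutative kernels}, which have symmetric values by construction, and find among them kernels with $\Lambda(K)=\Omega(p/\log^2p)$ (Theorem~\ref{th:main}).
\item The same construction gives bound entangled states whose robustness and relative entropy of entanglement are almost maximal for the smaller local dimension. For the robustness this raises the known exponent from $1/2$ to the optimal value $1$.
\item We obtain the cost $p^{1-\varepsilon}$ on input spaces of size polynomial in $p$ (Theorem~\ref{th:poly}), and the cost $p^{1-o(1)}$ for kernels that pass much stronger tests than PPT (Theorem~\ref{th:dps}).
\item For the kernel of Theorem~\ref{th:main}, every sum of separable kernels has alignment $O(\log^2p/\sqrt p)$ with it, and containing its unit ball multiplies the Rademacher complexity by $\Omega(\sqrt p/\log p)$. Both rates are optimal up to the logarithms.
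\end{itemize}

Section~\ref{sec:background} collects the quantum notions we need. Section~\ref{sec:cost} defines the cost and discusses earlier work. The construction is in Section~\ref{sec:main} and its consequences for learning are in Section~\ref{sec:learning}. Section~\ref{sec:conclusion} lists what remains open, and the appendices contain the remaining proofs.

\subsection{Notation}

The input space $\X$ is a finite set of $N$ points with the uniform distribution, and $[p]=\{1,\dots,p\}$. A kernel is a positive semi-definite (psd) function $K:\X\times\X\to\R^{p\times p}$. Its kernel matrix $\bG_K$ acts on $\R^p\otimes\R^N$ and has the $N\times N$ blocks $(\bG_K)_{ij}=[K(x,z)_{ij}]_{x,z}$. We write $K\le L$ when $\bG_L-\bG_K$ is psd. The unit ball of the reproducing kernel Hilbert space of $K$ is $\mathcal B_K=\{\bG_K^{1/2}\bu:\|\bu\|\le1\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. Averages $\E$ over finite sets are uniform, logarithms are natural, and $c,C$ are positive absolute constants.

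\section{Background}\label{sec:background}

We recall what separability and bound entanglement mean, and then how entanglement is quantified.

\subsection{Separability and the PPT Test}

A psd matrix on $\CC^p\otimes\CC^N$ is \emph{separable} if it is a sum of Kronecker products of psd matrices, and \emph{entangled} otherwise. It is a \emph{state} if its trace is one. It is \emph{PPT} if it stays psd when each of its $N\times N$ blocks is transposed. Separable matrices are PPT. Entangled PPT states exist, but no pure entanglement can be distilled from them, and they are called \emph{bound entangled} (Horodecki et al., 1998).

\subsection{Measures of Entanglement}

The \emph{generalized robustness} of a state $\rho$ is the least value of $\tr\bL-1$ over separable $\bL\ge\rho$ (Steiner, 2003). Its \emph{relative entropy of entanglement} $E_R(\rho)$ is the least value of $\tr\rho(\log\rho-\log\sigma)$ over separable states $\sigma$. They are at most $p-1$ and $\log p$, with equality for maximally entangled states when $N\ge p$.

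For a nonzero psd matrix $\bM$, let
\[
\mu(\bM)=\max_{\|\by\|=\|\bu\|=1}\langle\by\otimes\bu,\bM(\by\otimes\bu)\rangle,\qquad
\nu(\bM)=\frac{\tr\bM}{\rank(\bM)\,\mu(\bM)},
\]
where the maximum is over complex vectors. Thus $\tr(\bM\bL)\le\mu(\bM)\tr\bL$ for all separable $\bL$. The first two parts of the next lemma are standard (see, e.g., Hayashi et al., 2006).

\begin{lemma}[entanglement from small product overlaps]\label{le:witness}
Let $\bM\ne0$ be psd.
\begin{enumerate}
\item[(i)] If $\bL\ge\bM$ is separable, then $\tr\bL\ge\nu(\bM)\tr\bM$.
\item[(ii)] $E_R(\bM/\tr\bM)\ge\log\nu(\bM)$.
\item[(iii)] Suppose $\bM_{ij}=\mathbf A_i^\top\mathbf A_j$ with $\mathbf A_i\in\R^{N\times N}$, and $\|\sum_iy_i\mathbf A_i\|\le B\|\by\|$ for all $\by\in\R^p$. Then $\rank\bM\le N$ and $\mu(\bM)\le2B^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\mu(\bM)\tr\bL\ge\tr(\bM\bL)\ge\tr\bM^2\ge(\tr\bM)^2/\rank\bM$.

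(ii) Let $\rho=\bM/\tr\bM$. Then $\tr\rho\log\rho\ge-\log\rank\bM$. By Jensen's inequality in an eigenbasis of $\sigma$, we have $\tr\rho\log\sigma\le\log\tr(\rho\sigma)\le\log\mu(\rho)$.

(iii) The quadratic form in the definition of $\mu$ equals $\|\sum_iy_i\mathbf A_i\bu\|^2$. Split $\by$ into its real and imaginary parts. The rank bound is immediate.
\end{proof}

\section{The Cost of Separability}\label{sec:cost}

We now translate these notions to kernels and review what is known about them.

\subsection{Sums of Separable Kernels and Symmetric-valued Kernels}

\begin{definition}[kernel classes]
The class $\Sep$ of sums of separable kernels consists of the finite sums $\sum_lk_l(x,z)\mathbf T_l$, with $k_l$ scalar kernels and $\mathbf T_l\in\R^{p\times p}$ psd. A kernel is symmetric-valued if $K(x,z)=K(x,z)^\top$ for all $x,z$.
\end{definition}

Every kernel in $\Sep$ is symmetric-valued and has a separable kernel matrix. A kernel is symmetric-valued exactly when its blocks satisfy $\bG_{ij}=\bG_{ji}$. Its kernel matrix then equals its own partial transpose, so it passes both tests of Huusari and Kadri (2021). We call a symmetric-valued kernel outside $\Sep$ \emph{bound entangled}.

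\begin{definition}[separability cost]
The separability cost of a kernel $K\ne0$ is
\[
\Lambda(K)=\inf\Big\{\frac{\tr\bG_L}{\tr\bG_K}:\ L\in\Sep,\ L\ge K\Big\}.
\]
\end{definition}

Comparing support functions shows that $L\ge K$ is equivalent to $\mathcal B_K\subseteq\mathcal B_L$. The usual bound on the Rademacher complexity of $\mathcal B_L$ with $n$ samples is $\sqrt{\tr\bG_L/(Nn)}$. Hence $\Lambda(K)$ is the factor by which $n$ must grow if the same guarantee is to be obtained for $\mathcal B_K$ from the best sum of separable kernels, chosen with full knowledge of $K$.

\begin{example}[independent outputs]\label{ex:diag}
For any $K$, the kernel $L=p\,\mathrm{diag}(K_{11},\dots,K_{pp})$ is in $\Sep$. It dominates $K$, because $\|\bG_K^{1/2}\sum_i\be_i\otimes\bu_i\|^2\le p\sum_i\|\bG_K^{1/2}(\be_i\otimes\bu_i)\|^2$. Thus $\Lambda(K)\le p$.
\end{example}

\begin{example}[two cases where symmetry suffices]
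Let $K$ be symmetric-valued. If $\X$ is an abelian group and $K$ is translation invariant, its Fourier coefficients $\widehat K(\chi)$ are real psd matrices, and $K(x,z)=\sum_\chi\mathrm{Re}\,\chi(x-z)\,\widehat K(\chi)$ is in $\Sep$. If $p=2$, then $K\in\Sep$ for any $\X$. This is the dual form of the theorem of Calder\'on (1973) that nonnegative biquadratic forms on $\R^2\times\R^N$ are sums of squares.
\end{example}

\subsection{Earlier Work on the Strength of Bound Entanglement}

Bound entangled kernels exist for $p=3$, by duality from the biquadratic form of Choi (1975). Song and Hero (2023) used the correspondence with quantum states to show that separability of covariance matrices is atypical and hard to decide.

The quantitative question has been studied in quantum information. Beigi and Shor (2010) found PPT states at almost maximal trace distance from the separable ones, and Badzi\k{a}g et al.\ (2014) gave smaller examples built from the private states of Horodecki et al.\ (2005). These results show that the robustness of PPT states is unbounded, but trace distance saturates long before robustness does. The volume estimates of Aubrun and Szarek (2006) give PPT states on $\CC^p\otimes\CC^p$ whose robustness to white noise is of order at least $\sqrt p$, as Badzi\k{a}g et al.\ point out. We know of no lower bound of larger order than $\sqrt p$ on the generalized robustness of PPT states, for any $N$.

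A second line of work concerns the Schmidt number. Huber et al.\ (2018) showed that it can be linear in $p$ for PPT states, and Johnston and Lovitz (2026) that it can be almost maximal. The Schmidt number can be raised by an arbitrarily small perturbation, so it gives no lower bound on the robustness or on $E_R$. Finally, Harrow et al.\ (2019) proved that the symmetric extension tests of Doherty et al.\ (2004) need a nearly logarithmic number of levels to reach constant accuracy.

\section{Bound Entangled Kernels of Almost Maximal Cost}\label{sec:main}

We first describe a general way of producing symmetric-valued kernels. We then choose its parameters so as to make the cost large.

\subsection{Partially Commutative Kernels}

Consider blocks $\bG_{ij}=\bX_i\bX_j$ with symmetric matrices $\bX_i$. By Lemma~\ref{le:witness}, the cost is large if all unit combinations $\sum_iy_i\bX_i$ have small norm, which requires the $\bX_i$ to be far from commuting. Symmetry of the values, on the other hand, says that they commute. We resolve this conflict by adding a few such matrices whose commutators cancel.

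\begin{definition}[partially commutative kernel]\label{de:pc}
Let $V$ be a finite set. For $s\in V$, let $\bP_s\in\R^{N\times N}$ be symmetric, let $\bt_s\in\{\pm1\}^R$, and let $c_{1s},\dots,c_{ps}\in\R$. Assume that
\begin{equation}\label{eq:commute}
\bP_s\bP_{s'}=\bP_{s'}\bP_s\quad\text{whenever}\quad c_{is}c_{js'}\langle\bt_s,\bt_{s'}\rangle\ne0\ \text{ for some }i\ne j.
\end{equation}
Given an orthogonal projection $\bQ$ on $\R^N$, the associated partially commutative kernel has the kernel matrix $\bG=\sum_{r=1}^R\bG^r$, where
\[
\bG^r_{ij}=\bQ\bX_i^r\bX_j^r\bQ,\qquad\bX_i^r=\sum_{s\in V}c_{is}\,t_{s,r}\,\bP_s .
\]
\end{definition}

Here $r$ is an index and not a power. In the terminology of Huusari and Kadri (2021) this is a transformable kernel, with transformations $x\mapsto(\bX_i^r\bQ\be_x)_{r\le R}$.

\begin{proposition}[symmetry]\label{pr:sym}
A partially commutative kernel is psd and symmetric-valued.
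\end{proposition}
\begin{proof}
Each $\bG^r$ is a Gram matrix. For $i\ne j$,
\[
\bG_{ij}=\sum_{s,s'}c_{is}c_{js'}\langle\bt_s,\bt_{s'}\rangle\,\bQ\bP_s\bP_{s'}\bQ .
\]
By \eqref{eq:commute} we may exchange $\bP_s$ and $\bP_{s'}$ in every nonzero term, and this gives $\bG_{ji}$.
\end{proof}

The vectors $\bt_s$ form an orthogonal representation, in the sense of Lov\'asz (1979), of the commutation pattern. Commutation graphs and the Lov\'asz number have been used before to bound expectation values from above (Hastings and O'Donnell, 2022; de Gois et al., 2023). Here they serve to build PPT matrices. We need vectors of small dimension $R$ with so many orthogonal pairs that the $\bP_s$ can be very far from commuting.

\subsection{The Main Result}

\begin{theorem}[almost maximal bound entanglement]\label{th:main}
For every $p\ge2$ there are a finite set $\X$ and a symmetric-valued kernel $K$ on $\X$, with $p$ outputs, such that
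\[
\Lambda(K)\ge\frac{c\,p}{\log^2p}.
\]
The state $\rho=\bG_K/\tr\bG_K$ equals its partial transpose, has generalized robustness at least $cp/\log^2p-1$, and satisfies
\[
E_R(\rho)\ge\log p-3\log\log p-C.
\]
\end{theorem}

The proof has three steps. We choose the vectors, bound an operator norm on an infinite group, and pass to a finite quotient of that group.

\paragraph{The vectors.} Put
\[
\kappa=\lceil\log2p\rceil,\qquad h=200\kappa,\qquad D=h^2,\qquad R=h+D,
\]
and let $\Sigma=\{a\in\{\pm1\}^D:a_1\cdots a_D=1\}$. For $a\in\Sigma$, let $\bt_a=(1,\dots,1,a)\in\{\pm1\}^R$, with $h$ leading ones. We write $a\perp b$ if $\langle\bt_a,\bt_b\rangle=0$, that is, if $\langle a,b\rangle=-h$.

A fraction of order $1/h$ of all pairs is orthogonal. The next lemma says that this remains true in every subset of density well above $h/p$. It is a forbidden-intersection estimate in the spirit of Frankl and R\"odl (1987) and of Rao and Yehudayoff (2022), and is proved in Appendix~\ref{app:orth}.

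\begin{lemma}[orthogonal pairs cannot be avoided]\label{le:orth}
For every $f:\Sigma\to[0,\infty)$,
\[
\E_{a,b}\big[f(a)f(b)\mathbf 1_{a\perp b}\big]\ \ge\ \frac1{3h}(\E f)^2-\frac1p\,\E f^2 .
\]
\end{lemma}

\paragraph{The group.} The right-angled Coxeter group $\Gamma$ of a finite graph $(V,\sim)$ is generated by $V$, with the relations $s^2=1$ for all $s$ and $ss'=s's$ for $s\sim s'$. Let $P_s$ be left multiplication by $s$ on $\ell_2(\Gamma)$. Let $|w|$ be the word length, and put $\Des(w)=\{s\in V:|sw|<|w|\}$. We use the following standard facts (Davis, 2008).
\begin{itemize}
\item Always $|sw|=|w|\pm1$.
\item If $s,s'\in\Des(w)$ are distinct, then $s\sim s'$ and $|ss'w|=|w|-2$.
\item $\Gamma$ is residually finite, and it is infinite unless the graph is complete.
\end{itemize}
Our graph is
\begin{equation}\label{eq:graph}
V=[p]\times\Sigma,\qquad(i,a)\sim(j,b)\iff i\ne j\text{ and }a\not\perp b .
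\end{equation}

Part (i) of the next lemma is a known type of Khintchine inequality (Collins and Miyagawa, 2025; Oliveira Santos et al., 2025), and we need it only in Appendix~\ref{app:dps}. It is of no use for \eqref{eq:graph}, which has cliques of size $p$. Part (ii) is the central estimate. Its proof establishes, on nonnegative vectors only, an inequality resembling the $q$-commutation relation of Bo\.zejko and Speicher (1991), with $q=1-1/(3h)$.

\begin{lemma}[norm bounds]\label{le:norm}
\mbox{}
\begin{enumerate}
\item[(i)] For a graph with clique number $\omega$ and any $\beta\in\R^V$, $\|\sum_s\beta_sP_s\|\le2\sqrt\omega\,\|\beta\|$.
\item[(ii)] For the graph \eqref{eq:graph}, if $\by\in\R^p$ and $|\beta_{(i,a)}|=|y_i|/\sqrt{|\Sigma|}$ for all $i,a$, then $\|\sum_s\beta_sP_s\|\le\sqrt{24h}\,\|\by\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operators $P_s$ have nonnegative entries, so we may assume $\beta\ge0$. We also normalize $\|\beta\|=1$, which in (ii) means $\|\by\|=1$. Then $\sum_s\beta_sP_s=U+U^*$, where
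\[
(U\xi)(w)=\sum_{s\in\Des(w)}\beta_s\,\xi(sw),\qquad
(U^*\xi)(v)=\sum_{s\notin\Des(v)}\beta_s\,\xi(sv).
\]
Since $\Des(w)$ is a clique, $|(U\xi)(w)|^2\le\omega\sum_s\beta_s^2|\xi(sw)|^2$. Summing over $w$ gives $\|U\|^2\le\omega$, which proves (i).

For (ii), let $\xi\in\ell_2(\Gamma)$ be nonnegative, and put $F_v(s)=\beta_s\,\xi(sv)\mathbf 1_{s\notin\Des(v)}$. Expand
\[
\|U\xi\|^2=\sum_w\ \sum_{s,s'\in\Des(w)}\beta_s\beta_{s'}\,\xi(sw)\,\xi(s'w).
\]
The terms with $s=s'$ sum to at most $\|\xi\|^2$. In a term with $s\ne s'$ we have $s\sim s'$. The element $v=ss'w$ then satisfies $sv=s'w$, $s'v=sw$ and $s,s'\notin\Des(v)$, so the term equals $F_v(s)F_v(s')$. The map $(w,s,s')\mapsto(v,s,s')$ is injective. Summing over ordered pairs, we get
\begin{equation}\label{eq:square}
\|U\xi\|^2\le\|\xi\|^2+\sum_v\sum_{s\sim s'}F_v(s)F_v(s').
\end{equation}

Define $f_v(a)=|\Sigma|\sum_iF_v(i,a)$, so that $\E f_v=(U^*\xi)(v)$. Vertices $(i,a)$ and $(j,b)$ with $a\perp b$ are never adjacent. Lemma~\ref{le:orth} therefore gives
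\begin{equation}\label{eq:gain}
\sum_{s\sim s'}F_v(s)F_v(s')
\le(\E f_v)^2-\E_{a,b}\big[f_v(a)f_v(b)\mathbf 1_{a\perp b}\big]
\le\Big(1-\frac1{3h}\Big)(U^*\xi)(v)^2+\frac1p\E f_v^2 .
\end{equation}
The Cauchy--Schwarz inequality in the index $i$, with $\|\by\|=1$, shows that $\E f_v^2\le\sum_{s\notin\Des(v)}\xi(sv)^2$. A clique has at most one vertex for each $i\in[p]$, so
\begin{equation}\label{eq:descents}
\sum_v\E f_v^2\le\sum_w|\Des(w)|\,\xi(w)^2\le p\,\|\xi\|^2 .
\end{equation}
Together, \eqref{eq:square}--\eqref{eq:descents} give
\[
\|U\xi\|^2\le2\|\xi\|^2+\Big(1-\frac1{3h}\Big)\|U^*\xi\|^2\qquad\text{for all }\xi\ge0 .
\]
The operator $U$ is bounded and has nonnegative entries, so its norm is a supremum over nonnegative unit vectors. Hence $\|U\|^2\le2+(1-\frac1{3h})\|U\|^2$. This means $\|U\|^2\le6h$, and so $\|U+U^*\|^2\le24h$.
\end{proof}

\paragraph{A finite input space.} Norm bounds of this kind fail in finite quotients, for instance on the constant vector. They can be restored by removing a small subspace, as we prove in Appendix~\ref{app:finite}.

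\begin{lemma}[finite models]\label{le:finite}
Let $\Gamma$ be an infinite right-angled Coxeter group. Let $\beta^1,\dots,\beta^R:\R^p\to\R^V$ be linear maps with $\|\sum_s\beta^r_s(\by)P_s\|\le B\|\by\|$, where $B>0$. For every $\delta>0$ there are a finite quotient $\X$ of $\Gamma$, in which the generators remain distinct, and an orthogonal projection $\bQ$ on $\R^\X$, such that
\[
\bQ\mathbf 1=0,\qquad\tr(\bI-\bQ)\le\delta N,\qquad
\Big\|\sum_s\beta^r_s(\by)\bP_s\bQ\Big\|\le4B\|\by\|\quad\text{for all }r,\by .
\]
Here $N=|\X|$, and $\bP_s$ is the permutation matrix of left multiplication by $s$ on $\X$.
\end{lemma}

Apply this lemma to the graph \eqref{eq:graph}, with $\beta^r_{(i,a)}(\by)=y_it_{a,r}/\sqrt{|\Sigma|}$, $B^2=24h$ and $\delta=1/(100|\Sigma|)$. The $\bP_s$ are orthogonal involutions, hence symmetric. With $\bt_{(i,a)}=\bt_a$ and $c_{i,(j,a)}=\mathbf 1_{i=j}/\sqrt{|\Sigma|}$, condition \eqref{eq:commute} holds by the definition of the graph. \emph{In the rest of this subsection and in Section~\ref{sec:learning}, $K$ is the resulting partially commutative kernel.}

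\begin{proposition}[properties of $K$]\label{pr:props}
The kernel $K$ is symmetric-valued, and
\begin{equation}\label{eq:props}
\rank\bG_K\le RN,\qquad\tfrac12RpN\le\tr\bG_K\le RpN,\qquad\mu(\bG_K)\le768\,hR .
\end{equation}
Moreover, let $\bL\ge\bG_K$ be separable, and let $L(x,x)$ denote its $p\times p$ submatrix at the input $x$. Then
\begin{equation}\label{eq:half}
\sum_{x\in\mathcal Z}\tr L(x,x)\ge\frac{p^2N}{7000}\qquad\text{for every }\mathcal Z\subseteq\X\text{ with }|\mathcal Z|\ge N/2 .
\end{equation}
\end{proposition}
\begin{proof}
Symmetry is Proposition~\ref{pr:sym}. We have $\|\sum_iy_i\bX_i^r\bQ\|^2\le384h\|\by\|^2$. By Lemma~\ref{le:witness}(iii), each $\bG^r$ has rank at most $N$ and $\mu(\bG^r)\le768h$. Summing over $r$ gives the first and last bounds in \eqref{eq:props}.

The generators are distinct in $\X$, so $\|\bX_i^r\be_x\|=1$ for every $x$, and $\|\bX^r_i\bQ\|_F^2\le N$. Also $\|\bX_i^r\|^2\le|\Sigma|$, so $\|\bX_i^r(\bI-\bQ)\|_F^2\le N/100$. For $|\mathcal Z|\ge N/2$, the triangle inequality gives
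\[
\sum_{x\in\mathcal Z}\|\bX_i^r\bQ\be_x\|^2\ge\big(\sqrt{|\mathcal Z|}-\sqrt N/10\big)^2\ge N/3 .
\]
For $\mathcal Z=\X$ the middle term exceeds $N/2$, which completes the proof of \eqref{eq:props}.

The first $h$ coordinates of every $\bt_a$ equal one. Hence $\bG^1=\dots=\bG^h$ and $\bL\ge h\bG^1$. Let $\bM$ be the restriction of $h\bG^1$ to the inputs in $\mathcal Z$. Then $\tr\bM\ge hpN/3$, $\rank\bM\le N$ and $\mu(\bM)\le768h^2$. The restriction of $\bL$ is separable and dominates $\bM$. By Lemma~\ref{le:witness}(i), its trace is at least $(hpN/3)^2/(768h^2N)=p^2N/6912$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:props} and \eqref{eq:half}, every separable $\bL\ge\bG_K$ has $\tr\bL/\tr\bG_K\ge p/(7000R)$. Since $R=O(\log^2p)$, this bounds both the cost and the robustness. By \eqref{eq:props}, $\nu(\bG_K)\ge p/(1536\,hR)$. Lemma~\ref{le:witness}(ii) now gives the bound on $E_R$.
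\end{proof}

\subsection{Smaller Input Spaces and Stronger Tests}

The input space in Theorem~\ref{th:main} is very large. A different partially commutative kernel, built in Appendix~\ref{app:poly} from tensor products of shift and clock matrices, shows that polynomial size is enough to approach the exponent one.

\begin{theorem}[polynomially many inputs]\label{th:poly}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all large $p$, some symmetric-valued kernel $K$ with $p$ outputs and $N\le p^{C_\varepsilon}$ inputs satisfies
\[
\Lambda(K)\ge p^{1-\varepsilon}\qquad\text{and}\qquad E_R(\bG_K/\tr\bG_K)\ge(1-\varepsilon)\log p .
\]
\end{theorem}

One might hope to certify a small cost with a stronger test than PPT. The standard candidates are the following.

\begin{definition}[symmetric extension]
A symmetric extension of order $k$ of $K$ is a kernel $K^{(k)}$ with output space $(\R^p)^{\otimes k}$ that has two properties. Its entries $K^{(k)}(x,z)_{i_1\dots i_k,\,j_1\dots j_k}$ are invariant under all permutations of the $2k$ indices, and the partial trace of $K^{(k)}(x,z)$ over the last $k-1$ factors is $K(x,z)$.
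\end{definition}

Order one is symmetry of the values. Kernels in $\Sep$ have extensions of all orders, obtained by writing each $\mathbf T_l$ as a nonnegative combination of rank-one projections $\by\by^\top$ and replacing these by $(\by\by^\top)^{\otimes k}$. An extension of order $k$ implies that $\bG_K$ passes level $k$ of the hierarchy of Doherty et al.\ (2004) on the output side, including all of its PPT constraints.

\begin{theorem}[stronger tests]\label{th:dps}
For infinitely many $p$ there is a kernel $K$ with $p$ outputs that has a symmetric extension of order $\lfloor2^{c\sqrt{\log p\log\log p}}\rfloor$ and satisfies $\Lambda(K)\ge p\,2^{-C\sqrt{\log p\log\log p}}$.
\end{theorem}

The proof, in Appendix~\ref{app:dps}, turns any integrality gap for the clique problem into a separability cost, and then uses the gap of Tulsiani (2009).

\section{Consequences for Learning}\label{sec:learning}

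We return to the kernel $K$ of Proposition~\ref{pr:props}. We compare it with the whole class $\Sep$ under the three criteria that appear in entangled kernel learning.

\subsection{Rademacher Complexity}

Let $\mathcal R_n(\mathcal B)=\frac1n\E\sup_{f\in\mathcal B}\sum_{m=1}^n\boldsymbol\sigma_m^\top f(x_m)$, where the $x_m\in\X$ and $\boldsymbol\sigma_m\in\{\pm1\}^p$ are independent and uniform. A ball of any radius is the unit ball of a rescaled kernel, so it is enough to consider unit balls.

\begin{corollary}[Rademacher gap]
For every $n\ge1$ and every $L\in\Sep$ with $\mathcal B_K\subseteq\mathcal B_L$,
\[
\mathcal R_n(\mathcal B_K)\le\frac{C\sqrt p\,\log p}{\sqrt n}\qquad\text{and}\qquad\mathcal R_n(\mathcal B_L)\ge\frac{p}{240\sqrt n}.
\]
\end{corollary}
\begin{proof}
For any kernel $L$ the supremum equals $\|\bG_L^{1/2}\sum_m\boldsymbol\sigma_m\otimes\be_{x_m}\|$. Given the inputs, its second moment is $T=\sum_m\tr L(x_m,x_m)$. For $L=K$, Jensen's inequality and \eqref{eq:props} give $\mathcal R_n(\mathcal B_K)\le\sqrt{Rp/n}$.

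Now let $L\in\Sep$ dominate $K$. By the Khintchine--Kahane inequality (Lata\l{}a and Oleszkiewicz, 1994), the conditional first moment is at least $\sqrt{T/2}$. By \eqref{eq:half}, more than half of the inputs satisfy $\tr L(x,x)\ge p^2/7000$. Let $n'$ be the number of sample points among them. Then $\E\sqrt{n'}\ge\E n'/\sqrt n\ge\sqrt n/2$, and $2\sqrt{14000}<240$.
\end{proof}

\subsection{Kernel Alignment}

The centered alignment of two kernels is $A(K,L)=\langle\bG_K^c,\bG_L^c\rangle_F/(\|\bG_K^c\|_F\|\bG_L^c\|_F)$. Here $\bG^c=\mathbf H\bG\mathbf H$, and $\mathbf H$ projects onto the orthogonal complement of the all-ones vector.

\begin{corollary}[alignment gap]
Every $L\in\Sep$ with $\bG_L^c\ne0$ has $A(K,L)\le C\log^2p/\sqrt p$.
\end{corollary}
\begin{proof}
Let $\boldsymbol\Pi=\bI_p\otimes\bQ$. Since $\bQ\mathbf 1=0$, we have $\boldsymbol\Pi\mathbf H=\boldsymbol\Pi$ and $\bG_K^c=\bG_K=\boldsymbol\Pi\bG_K\boldsymbol\Pi$. The matrix $\bL=\boldsymbol\Pi\bG_L\boldsymbol\Pi=\boldsymbol\Pi\bG_L^c\boldsymbol\Pi$ is separable, and $\|\bL\|_F\le\|\bG_L^c\|_F$. Therefore
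\[
\langle\bG_K^c,\bG_L^c\rangle_F=\tr(\bG_K\bL)\le\mu(\bG_K)\tr\bL\le768\,hR\sqrt{pN}\,\|\bG_L^c\|_F .
\]
By \eqref{eq:props}, $\|\bG_K\|_F\ge\frac p2\sqrt{RN}$. Hence $A(K,L)\le1536\,h\sqrt{R/p}$.
\end{proof}

The order $p^{-1/2}$ cannot be lowered. Let $K'$ be any symmetric-valued kernel with $\sum_zK'(x,z)=0$ and $\|\bG_{K'}\|_F=1$, and let $\mathbf g$ be a standard Gaussian vector. The kernel
\[
L(x,z)=\E\big[(\mathbf g^\top K'(x,z)\mathbf g)\,\mathbf g\mathbf g^\top\big]=2K'(x,z)+\tr(K'(x,z))\,\bI_p
\]
is in $\Sep$. With $b^2=\sum_{x,z}(\tr K'(x,z))^2$, it satisfies $A(K',L)=(2+b^2)/\sqrt{4+(4+p)b^2}\ge2/\sqrt{p+4}$.

\subsection{Ridge Regression}

Let $\mathbf f\sim\mathcal N(0,\bG_K)$ be observed at every input, with independent noise $\boldsymbol\xi\sim\mathcal N(0,\gamma\bI)$. Ridge regression with kernel $L$ and parameter $\lambda>0$ returns $\hat{\mathbf f}=\bS(\mathbf f+\boldsymbol\xi)$, where $\bS=\bG_L(\bG_L+\lambda\bI)^{-1}$. Its normalized error is $\mathcal E(L,\lambda)=\E\|\hat{\mathbf f}-\mathbf f\|^2/\E\|\mathbf f\|^2$.

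\begin{corollary}[error gap]
We have $\mathcal E(K,\gamma)\le2\gamma/p$. For all $L\in\Sep$ and $\lambda>0$, with $\tau=1+\|\bG_L\|/\lambda$,
\[
\mathcal E(L,\lambda)\ge1-C\tau^2\log^4p/\gamma .
\]
\end{corollary}
\begin{proof}
The mean squared error is $\tr\big((\bI-\bS)\bG_K(\bI-\bS)\big)+\gamma\tr\bS^2$. For $L=K$ and $\lambda=\gamma$ it equals $\gamma\tr\bS\le\gamma RN$.

For $L\in\Sep$, write $\mu=\mu(\bG_K)$. From $\bS\le\bG_L/\lambda\le\tau\bS$ we get $\tr(\bS\bG_K)\le\tau\mu\tr\bS$. The error is thus at least
\[
\tr\bG_K-2\tau\mu\tr\bS+\frac{\gamma(\tr\bS)^2}{pN}\ \ge\ \tr\bG_K-\frac{\tau^2\mu^2pN}{\gamma}.
\]
In both cases, divide by $\tr\bG_K$ and use \eqref{eq:props}.
\end{proof}

For example, take $\gamma=p/\log p$. Then $K$ has error tending to zero, and its own conditioning is mild, since $\|\bG_K\|/\gamma\le384hRp/\gamma=O(\log^4p)$. Every sum of separable kernels with $\tau\le p^{0.49}$ is asymptotically no better than predicting zero.

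\section{Conclusion}\label{sec:conclusion}

Symmetry of the values and the PPT property say almost nothing about how well sums of separable kernels can replace a given kernel. Among kernels with both properties, the worst separability cost lies between $cp/\log^2p$ and $p$. For the kernels we construct, no model of coregionalization improves on independent outputs by more than a squared logarithm. In quantum terms, a state from which no entanglement can be distilled can be nearly maximally entangled, as measured by robustness and by relative entropy.

These are asymptotic worst-case results. Our constants are large, so the bounds say nothing about small $p$, and we report no experiments. Three questions remain open. We do not know whether the logarithms can be removed. Our input spaces are much larger than $p$, and the case $N=p$ is not settled here. Finally, the bound for ridge regression assumes a limit on the conditioning $\tau$, and we do not know whether it holds without one.

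\appendix

\section{Proof of Lemma~\ref{le:orth} (Orthogonal Pairs Cannot Be Avoided)}\label{app:orth}

We use Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9). For $g:\{\pm1\}^D\to\R$ with Fourier weights $W_k=\sum_{|T|=k}\hat g(T)^2$, and for $0\le\epsilon\le1$, it states that
\begin{equation}\label{eq:bonami}
\sum_k\epsilon^kW_k\le\big(\E|g|^{1+\epsilon}\big)^{2/(1+\epsilon)} .
\end{equation}

By homogeneity assume $\E f=1$. We may also assume $\E f^2\le p$, since otherwise the right-hand side of the lemma is negative. Let $g$ equal $2f$ on $\Sigma$ and zero on the rest of the cube. On the cube, $\E g=1$ and $\sum_kW_k=\E g^2\le2p\le e^\kappa$.

Let $\alpha_k$ be the common Fourier coefficient, on sets of size $k$, of the indicator of $\{u\in\{\pm1\}^D:\sum_ju_j=-h\}$. The left-hand side of the lemma equals $\sum_{k=0}^D\alpha_kW_k$. A vector with sum $-h$ has $h(h+1)/2$ negative entries, which is an even number because $4$ divides $h$. Thus both the indicator and $g$ are supported on $\Sigma$, and so $\alpha_{D-k}=\alpha_k$ and $W_{D-k}=W_k$. It follows that
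\begin{equation}\label{eq:fourier}
\sum_k\alpha_kW_k\ge2\alpha_0-2\sum_{k=1}^{D/2}|\alpha_k|W_k .
\end{equation}

For the main term,
\[
\alpha_0=2^{-D}\binom D{D/2}\prod_{j=1}^{h/2}\Big(1-\frac{2j-1}{D/2+j}\Big)
\ge\frac1{\sqrt{2D}}\Big(1-\frac{(h/2)^2}{D/2}\Big)\ge\frac1{3h}.
\]

For the other terms we start from
\[
\alpha_k=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ih\theta}(\mathrm i\sin\theta)^k(\cos\theta)^{D-k}\,d\theta .
\]
Let $1\le m\le k\le D/2$. On $[-\pi/2,\pi/2]$ we have $|\sin\theta|^k\le|\theta|^m$ and $\cos\theta\le e^{-\theta^2/2}$. Moreover $|\theta|^me^{-D\theta^2/8}\le(4m/(eD))^{m/2}$ for all $\theta$. Hence
\begin{equation}\label{eq:alpha}
|\alpha_k|\le\frac1\pi\int_\R|\theta|^me^{-D\theta^2/4}\,d\theta
\le\sqrt{\frac8{\pi D}}\Big(\frac{4m}{eD}\Big)^{m/2}
\le\frac2h\Big(\frac{\sqrt{2m}}h\Big)^m .
\end{equation}

Jensen's inequality for the probability density $g$ gives $\E g^{1+\epsilon}\le(\E g^2)^\epsilon\le e^{\kappa\epsilon}$. Taking $\epsilon=k/\kappa$ in \eqref{eq:bonami} then gives $W_k\le(e^2\kappa/k)^k$ for $1\le k\le\kappa$. Apply \eqref{eq:alpha} with $m=\min(k,\kappa)$, and recall that $h=200\kappa$:
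\[
\sum_{k=1}^{D/2}|\alpha_k|W_k
\le\frac2h\sum_{k=1}^\kappa\Big(\frac{\sqrt2\,e^2}{200}\Big)^k+\frac2h\Big(\frac{e\sqrt{2\kappa}}{200\kappa}\Big)^\kappa
\le\frac2h\Big(\frac1{18}+\frac1{50}\Big)<\frac1{6h}.
\]
So the right-hand side of \eqref{eq:fourier} is at least $1/(3h)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:finite} (Finite Models)}\label{app:finite}

Fix a $\frac12$-net of the unit sphere of $\R^p$ with at most $5^p$ points. The norm of a linear map from $\R^p$ to a normed space is at most twice its largest norm on this net. Choose $\ell\ge1$ with $R\,5^p4^{-\ell}\le\delta/2$. Since $\Gamma$ is infinite and residually finite, it has a finite quotient $\X$ with $N\ge2/\delta$ in which no nontrivial element of length at most $2\ell$ becomes trivial. In particular, the generators remain distinct.

Let $\bX^r(\by)=\sum_s\beta_s^r(\by)\bP_s$. A word of length $2\ell$ is trivial in $\X$ exactly when it is trivial in $\Gamma$. So for a unit vector $\by$, writing $\be_1\in\ell_2(\Gamma)$ for the basis vector of the identity,
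\[
\frac1N\tr\bX^r(\by)^{2\ell}=\Big\langle\be_1,\Big(\sum_s\beta_s^r(\by)P_s\Big)^{2\ell}\be_1\Big\rangle\le B^{2\ell}.
\]
The symmetric matrix $\bX^r(\by)$ therefore has at most $4^{-\ell}N$ eigenvalues of modulus greater than $2B$.

Take the span of $\mathbf 1$ and of the corresponding eigenvectors, over all $r$ and all $\by$ in the net. Its dimension is at most $\delta N$. Let $\bQ$ project onto its orthogonal complement. Then $\|\bX^r(\by)\bQ\|\le2B$ on the net, and so $\|\bX^r(\by)\bQ\|\le4B\|\by\|$ for all $\by$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:poly} (Polynomially Many Inputs)}\label{app:poly}

We build a fixed example, take a tensor power of it, and reduce the number of outputs at random. This scheme follows the randomized graph products of Feige (1997) and of Alon and Szegedy (1999). To control the tensor power we use a multiplicative partial transpose bound, an idea taken from Montanaro (2013).

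Two standard facts are needed. If $\mathbf A_s$ are symmetric $N\times N$ matrices and $g_s$ are independent standard Gaussians, then $\E\|\sum_sg_s\mathbf A_s\|\le\sqrt{2\|\sum_s\mathbf A_s^2\|\log2N}$ (Tropp, 2015, Theorem 4.1.1). A $b$-Lipschitz function of the $g_s$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2b^2)}$.

\paragraph{A fixed example.} Let $\Sigma$, $h_0$, $R_0$ and $\bt_a$ be as in Section~\ref{sec:main}, with a constant $p_0$ in place of $p$. Put $\eta=4h_0/p_0$, and choose $p_0$ so large that $R_0\le\eta^{-\varepsilon/2}$. In particular $\eta<1$. Applied to an indicator function, Lemma~\ref{le:orth} shows that a subset of $\Sigma$ with no orthogonal pair has at most $\frac34\eta|\Sigma|$ elements.

Let $M$ be an odd prime and $\zeta=e^{2\pi\mathrm i/M}$. Form a tensor product with one factor $\CC^M$ for each unordered pair $a\perp b$, and let $N_0$ be its dimension. For $a\in\Sigma$ we define a unitary $w_a$ as a tensor product over these factors. On the factor of the pair $\{a,b\}$, one of $w_a,w_b$ acts as the cyclic shift, the other acts as $\mathrm{diag}(1,\zeta,\dots,\zeta^{M-1})$, and all the remaining unitaries act as the identity. Then $w_a^M=\bI$, and every power of $w_a$ has nonnegative trace. Also $w_aw_b=\zeta^{\pm1}w_bw_a$ if $a\perp b$, and $w_a,w_b$ commute otherwise.

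Let $v_a=w_a\otimes w_a^*$, and let $\Pi_a=\frac1M\sum_{u\in\mathbb Z_M}v_a^u$ be the projection onto its fixed space. If $a\not\perp b$, then $\Pi_a$ and $\Pi_b$ commute. If $a\perp b$, then $v_av_b=\zeta^{\pm2}v_bv_a$, so $\Pi_av_b^u\Pi_a=0$ for $u\ne0$. In that case $\Pi_a\Pi_b\Pi_a=\Pi_a/M$, and $\|\Pi_a\Pi_b\|\le M^{-1/2}$. All commutators of the $\Pi_a$ thus have norm at most $2M^{-1/2}$.

Expand $(\E_a\Pi_a)^\ell$ into words. A word that contains an orthogonal pair has norm at most $2\ell M^{-1/2}$, as one sees by moving these two letters next to each other. The number of other words is at most $2^{|\Sigma|}(\frac34\eta|\Sigma|)^\ell$. Hence
\[
\|\E_a\Pi_a\|^\ell\le2^{|\Sigma|}(3\eta/4)^\ell+2\ell M^{-1/2}.
\]
Choosing first $\ell$ and then $M$ large, we obtain
\begin{equation}\label{eq:eta}
\big\|\E_{a,u}\,w_a^u\otimes(w_a^u)^*\big\|=\|\E_a\Pi_a\|\le\eta .
\end{equation}
Everything chosen so far depends only on $\varepsilon$.

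\paragraph{The tensor power.} Let $m=\lceil\log p/\log(1/\eta)\rceil$ and $V=(\Sigma\times\mathbb Z_M)^m$. For $s=(a_j,u_j)_{j\le m}$, put
\[
w_s=\bigotimes_jw_{a_j}^{u_j},\qquad\bt_s=\bigotimes_j\bt_{a_j}\in\{\pm1\}^R,\qquad R=R_0^m\le R_0\,p^{\varepsilon/2}.
\]
If $\langle\bt_s,\bt_{s'}\rangle\ne0$, no coordinate of $s,s'$ gives an orthogonal pair, so $w_s$ and $w_{s'}$ commute. For unit vectors $\phi,\psi$, \eqref{eq:eta} gives
\[
\E_s|\langle\phi,w_s\psi\rangle|^2=\big\langle\phi\otimes\psi,\ \E_s[w_s\otimes w_s^*]\,(\psi\otimes\phi)\big\rangle\le\eta^m\le1/p .
\]
Let $\bP_s$ be $(w_s+w_s^*)/2$, viewed as a real symmetric matrix of size $N=2N_0^m\le p^{C_\varepsilon}$. Condition \eqref{eq:commute} then holds for any coefficients. Since $\tr w_s^2\ge0$, we have
\begin{equation}\label{eq:P}
\|\bP_s\|\le1,\qquad\tr\bP_s^2\ge N/2,\qquad\E_s(\phi^\top\bP_s\psi)^2\le1/p\quad\text{for unit }\phi,\psi\in\R^N .
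\end{equation}

\paragraph{Random outputs.} In Definition~\ref{de:pc}, take $\bQ=\bI$ and $c_{is}=g_{is}/\sqrt{|V|}$, with independent standard Gaussians $g_{is}$. For fixed $r$ and a fixed unit vector $\by$, the matrix $\sum_iy_i\bX_i^r$ is distributed as $|V|^{-1/2}\sum_sg_s\bP_s$. By \eqref{eq:P}, its norm has mean at most $\sqrt{2\log2N}$ and is $p^{-1/2}$-Lipschitz in $(g_s)$. Take a union bound over $r$ and over the net of Appendix~\ref{app:finite}. With probability at least $1-R\,5^pe^{-9p/2}=1-o(1)$,
\[
\Big\|\sum_iy_i\bX_i^r\Big\|\le B\|\by\|\quad\text{for all }r,\by,\qquad\text{where }B=2\big(\sqrt{2\log2N}+3\big).
\]

The trace of $\bG$ is a psd quadratic form in the Gaussians, so its second moment is at most three times its squared mean. Its mean is at least $RpN/2$. By the Paley--Zygmund inequality, $\tr\bG\ge RpN/4$ with probability at least $1/12$.

For large $p$, both events hold for some choice of the coefficients. Lemma~\ref{le:witness}(iii) then gives $\rank\bG\le RN$ and $\mu(\bG)\le2RB^2$. Since $B^2=O_\varepsilon(\log p)$,
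\[
\nu(\bG)\ge\frac p{8RB^2}\ge p^{1-\varepsilon}
\]
for large $p$. Proposition~\ref{pr:sym} and Lemma~\ref{le:witness} finish the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:dps} (Stronger Tests)}\label{app:dps}

Fix a graph on $[p]$ with clique number $\omega$. A \emph{pseudo-clique of degree $2k$} is a linear functional $\pE$ on real polynomials of degree at most $2k$ in $y_1,\dots,y_p$ with the following properties. It satisfies $\pE1=1$ and is nonnegative on squares. Its value on a monomial depends only on the set of variables that occur, and is zero unless this set is a clique. Its \emph{size} is $\theta=\pE\sum_iy_i$. These functionals are the solutions of the Lasserre relaxation of the clique problem.

The next result is the integrality gap of Tulsiani (2009) for independent sets, stated for the complementary graph.

\begin{theorem}[Tulsiani, 2009]\label{th:tulsiani}
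For infinitely many $p$ there is a graph on $p$ vertices with a pseudo-clique of degree $2\lfloor2^{c\sqrt{\log p\log\log p}}\rfloor$ and size $\theta\ge\omega\,p\,2^{-C\sqrt{\log p\log\log p}}$.
\end{theorem}

For large $p$ these graphs are not complete, since $\omega<\theta\le p$. Theorem~\ref{th:dps} therefore follows from the next proposition.

\begin{proposition}[from clique gaps to kernels]
Suppose a non-complete graph on $[p]$ has a pseudo-clique of degree $2k$ and size $\theta>0$. Then some kernel $K$ with $p$ outputs has a symmetric extension of order $k$ and satisfies $\Lambda(K)\ge\theta/(256\,\omega)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{le:finite} to the Coxeter group of the graph, with $R=1$, $\beta^1(\by)=\by$ and $\delta=\theta/(4p)$. By Lemma~\ref{le:norm}(i) we may take $B=2\sqrt\omega$. For $I=(i_1,\dots,i_k)$, write $y_I=y_{i_1}\cdots y_{i_k}$ and $\bP_I=\bP_{i_1}\cdots\bP_{i_k}$. Define $K^{(k)}$ by the blocks
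\[
\bG^{(k)}_{IJ}=\pE[y_Iy_J]\;\bQ\bP_I\bP_J^\top\bQ .
\]
This matrix is psd, because the moment matrix $(\pE[y_Iy_J])_{I,J}$ is. If $\pE[y_Iy_J]\ne0$, the $2k$ indices lie in a clique, so the corresponding matrices $\bP_i$ commute. The blocks are therefore invariant under all permutations of the indices. Hence $K^{(k)}$ is a symmetric extension of the kernel $K$ with blocks
\[
\bG_{ij}=Z_{ij}\,\bQ\bP_i\bP_j\bQ,\qquad Z_{ij}=\sum_{I\in[p]^{k-1}}\pE[y_iy_jy_I^2].
\]

Let $Y=\sum_iy_i$ and $a_j=\pE Y^j$. The matrix $Z$ is psd, with $\tr Z=a_k$ and $\sum_{i,j}Z_{ij}=a_{k+1}$. For $1\le j\le k$ and real $u$,
\[
0\le\sum_{I\in[p]^{j-1}}\pE\big[y_I^2(Y-u)^2\big]=a_{j+1}-2ua_j+u^2a_{j-1}.
\]
So $a_j^2\le a_{j-1}a_{j+1}$. Since $a_0=1$ and $a_1=\theta$, induction gives $a_k>0$ and $a_{k+1}\ge\theta a_k$. Also $\tr\bG\le Na_k$, and $\sum_{i,j}|Z_{ij}|\le p\,a_k$ because $Z$ is psd.

Let $\bM_{ij}=\bQ\bP_i\bP_j\bQ$. Lemma~\ref{le:witness}(iii) gives $\mu(\bM)\le2(4B)^2=128\,\omega$. The matrix $\bP_i\bP_j$ is orthogonal and $\bQ$ has corank at most $\delta N$, so $(1-2\delta)N\le\|\bM_{ij}\|_F^2\le N$. Every separable $\bL\ge\bG$ therefore satisfies
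\[
128\,\omega\tr\bL\ge\tr(\bM\bG)=\sum_{i,j}Z_{ij}\|\bM_{ij}\|_F^2\ge N(a_{k+1}-2\delta p\,a_k)\ge\frac\theta2Na_k\ge\frac\theta2\tr\bG .
\]
The same chain shows that $\tr(\bM\bG)>0$, so $K\ne0$.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. \emph{Graphs and Combinatorics}, 15, 1999.

M. A. \'Alvarez, L. Rosasco, and N. D. Lawrence. Kernels for vector-valued functions: a review. \emph{Foundations and Trends in Machine Learning}, 4, 2012.

G. Aubrun and S. J. Szarek. Tensor products of convex sets and the volume of separable states on $N$ qudits. \emph{Physical Review A}, 73, 2006.

P. Badzi\k{a}g, K. Horodecki, M. Horodecki, J. Jenkinson, and S. J. Szarek. Bound entangled states with extremal properties. \emph{Physical Review A}, 90, 2014. arXiv:1309.7992.

S. Beigi and P. W. Shor. Approximating the set of separable states using the positive partial transpose test. \emph{Journal of Mathematical Physics}, 51, 2010.

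M. Bo\.zejko and R. Speicher. An example of a generalized Brownian motion. \emph{Communications in Mathematical Physics}, 137, 1991.

A. P. Calder\'on. A note on biquadratic forms. \emph{Linear Algebra and its Applications}, 7, 1973.

M.-D. Choi. Positive semidefinite biquadratic forms. \emph{Linear Algebra and its Applications}, 12, 1975.

B. Collins and A. Miyagawa. Operator-valued Khintchine inequality for $\epsilon$-free semicircles. arXiv:2503.10558, 2025.

M. W. Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.

C. de Gois, K. Hansenne, and O. G\"uhne. Uncertainty relations from graph theory. \emph{Physical Review A}, 107, 2023.

A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri. Complete family of separability criteria. \emph{Physical Review A}, 69, 2004.

U. Feige. Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function. \emph{Combinatorica}, 17, 1997.

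P. Frankl and V. R\"odl. Forbidden intersections. \emph{Transactions of the AMS}, 300, 1987.

A. W. Harrow, A. Natarajan, and X. Wu. Limitations of semidefinite programs for separable states and entangled games. \emph{Communications in Mathematical Physics}, 366, 2019.

M. B. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. In \emph{STOC}, 2022.

M. Hayashi, D. Markham, M. Murao, M. Owari, and S. Virmani. Bounds on multipartite entangled orthogonal state discrimination using local operations and classical communication. \emph{Physical Review Letters}, 96, 2006.

K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim. Secure key from bound entanglement. \emph{Physical Review Letters}, 94, 2005.

M. Horodecki, P. Horodecki, and R. Horodecki. Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature? \emph{Physical Review Letters}, 80, 1998.

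M. Huber, L. Lami, C. Lancien, and A. M\"uller-Hermes. High-dimensional entanglement in states with positive partial transposition. \emph{Physical Review Letters}, 121, 2018.

R. Huusari and H. Kadri. Entangled kernels -- beyond separability. \emph{Journal of Machine Learning Research}, 22, 2021.

N. Johnston and B. Lovitz. PPT states of almost maximal Schmidt number. arXiv:2609.11849, 2026.

H. Kadri, J. Tomasi, Y. Hashimoto, and S. Anthoine. Position: quantum kernel machines should move beyond scalar-valued kernels to realize their potential. arXiv:2506.03779, 2025.

R. Lata\l{}a and K. Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Mathematica}, 109, 1994.

L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25, 1979.

A. Montanaro. Weak multiplicativity for random quantum channels. \emph{Communications in Mathematical Physics}, 319, 2013.

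R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

P. Oliveira Santos, R. Tripathi, and P. Youssef. Khintchine inequalities, trace monoids and Tur\'an-type problems. arXiv:2506.02517, 2025.

A. Rao and A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. \emph{SIAM Journal on Discrete Mathematics}, 36, 2022.

D. Song and A. O. Hero. On separability of covariance in multiway data analysis. arXiv:2302.02415, 2023.

M. Steiner. Generalized robustness of entanglement. \emph{Physical Review A}, 67, 2003.

J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In \emph{STOC}, 2009. ECCC TR08-104.
\par}

\end{document}
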